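# Preconditioned Regularized Wasserstein Proximal Particles Can Fail to Converge from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned backwards regularized Wasserstein proximal (PBRWP) method is a deterministic sampler whose particles are observed to come to rest. We show that no assumption of smoothness, strong log-concavity or closeness to a Gaussian guarantees this. Fix a Gaussian in dimension $d\ge2$, use its covariance as the preconditioner, and evaluate the normalizing constants exactly. For every regularization $T\in(0,1)$ and every $\bar N$, we construct an analytic target, arbitrarily close to the Gaussian, for which every equilibrium of $2\le N\le\bar N$ particles is unstable. For each constant step-size, the particles then fail to converge from almost every initialization. In the plane, with step-size at most one, they fail to converge unless they all start at the same point. We also show that, in sufficiently high dimension and under an explicit step-size bound, any diffeomorphism of a connected closed manifold occurs exactly as a return map on an attractor of PBRWP, again for a nearly Gaussian target.

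## 1. Introduction

A basic task in Bayesian computation is to approximate a Gibbs measure
$$\pi(x)\propto\exp(-\beta V(x))$$
on $\mathbb R^d$ by finitely many points. Langevin methods do this by adding noise. Score-based particle methods replace the noise by a deterministic repulsion, and their output is the configuration at which the particles stop [7, 15]. Whether they do stop is therefore a basic question about such methods.

Tan, Osher and Li [15] introduced the BRWP method, which obtains the repulsion from the kernel formula of [10] for a regularized Wasserstein proximal. In [16] they add a preconditioner and prove a discrete-time decay estimate for Gaussian densities and quadratic potentials. Han, Osher and Li [5] analyze BRWP for strongly log-concave targets at the level of densities, under uniform regularity assumptions on the iterates. With finitely many particles, the experiments in [16] show individual particles settling into regular patterns. That work asks how accurate the final configuration is, and notes that the underlying equation resists the usual energy methods.

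Persistent motion is known in neighboring models. Non-reciprocal couplings can drive a system along the orbit of a continuous symmetry [3], and mean-field Langevin descent-ascent can oscillate [13]. Self-attention, to which PBRWP is related [16], is a gradient flow under symmetry assumptions [4]. For non-symmetric attention matrices, Lin and Chang [11] construct rotating states, and Mireles James [12] finds periodic orbits and numerical evidence of chaos. In PBRWP these matrices cannot be chosen freely: the interaction is isotropic after preconditioning, and only the scalar potential can be varied. Tao [17] embeds every suspension flow in a potential well, but that system is Hamiltonian and the embedded set is not an attractor.

We show that the final configuration need not exist. Our results are the following.

1. In Section 3, for any $d\ge2$, $T\in(0,1)$ and $\bar N$, we find an open set of nearly Gaussian targets on which PBRWP with $2\le N\le\bar N$ particles has only unstable equilibria. The preconditioner is the covariance of the Gaussian. In the plane, the only equilibrium is total collapse. The proof does not classify the equilibria. It combines a torque identity with a dimension count that works for every $N$.
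2. In Section 4, we realize any diffeomorphism of a connected closed $n$-manifold on an attractor of the discrete iteration. This requires $d>6(N-1)(2n+1)$ and a step-size of order at most $1/\log(N/T)$. It follows that, for some nearly Gaussian targets with $d\ge7$, the PBRWP step satisfies no continuous, strict energy–dissipation inequality, even on smooth densities.

All results concern the exact normalizing constants. They contradict no theorem of [16], but limit its extension to finitely many particles and non-Gaussian targets. The longer proofs are in the appendices.

## 2. Background and Notation

Let $M$ be a positive definite preconditioner, and consider
$$V(x)=\tfrac12x^\top M^{-1}x+\beta^{-1}U(\sqrt\beta M^{-1/2}x).$$
Thus $U=0$ gives the perfectly preconditioned Gaussian $\mathcal N(0,\beta^{-1}M)$, for which the convergence theorem of [16] assumes $T\in(0,1)$. We fix such a $T$. The substitution $x\mapsto\sqrt\beta M^{-1/2}x$ preserves $T$ and the step-size, so we may take
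$$\beta=1,\qquad M=I,\qquad V(x)=\tfrac12|x|^2+U(x).$$

Let $\|U\|_{C^r}$ be the largest supremum over $\mathbb R^d$ of the operator norms of the derivatives of order $0,\dots,r$. Call $U$ *admissible* if $\|U\|_{C^2}<(1-T)/2$. Then $\frac12I\preceq\nabla^2V\preceq\bar\lambda I$, where $\bar\lambda=(3-T)/2$ satisfies $T\bar\lambda<1$.

**Definition 2.1** ([16]). For $X=(x_1,\dots,x_N)$, set
$$\mathcal Z(y)=\int e^{-V(z)/2-|z-y|^2/4T}\,dz,\qquad P_{ij}=\frac{e^{-|x_i-x_j|^2/4T}/\mathcal Z(x_j)}{\sum_le^{-|x_i-x_l|^2/4T}/\mathcal Z(x_l)},$$
$$v_i(X)=-\frac12\nabla V(x_i)+\frac1{2T}\Big(x_i-\sum_jP_{ij}x_j\Big).$$
The *PBRWP iteration* with step-size $\eta>0$ is $X^{(k+1)}=F(X^{(k)})$, where $F=\mathrm{id}+\eta v$. The *PBRWP flow* is $\dot X=v(X)$.

An *equilibrium* is a zero of $v$. It is *unstable* if $Dv$ has an eigenvalue with positive real part there. With
$$\kappa(x,y)=e^{x\cdot y/2T},\qquad\omega(y)=e^{-|y|^2/4T}/\mathcal Z(y),$$
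the equilibrium equations read
$$\sum_j\omega(x_j)\kappa(x_i,x_j)\big(x_i-T\nabla V(x_i)-x_j\big)=0,\qquad i=1,\dots,N.\tag{2.1}$$

For $U=0$ we write $v^0$ and $\mathcal Z_0$, where $\mathcal Z_0(y)\propto e^{-|y|^2/(4(1+T))}$. Convergence of $U$ in $C^2$ implies convergence of $v$ in $C^1$ on compact sets.

**Proposition 2.2.** *Let $U$ be admissible.*

1. *Every equilibrium satisfies $\max_i|x_i|\le\frac12+N\sqrt{2/T}$.*
2. *(Torque identity.) Let $J$ be skew-symmetric, and let $D_i=\sum_j\omega(x_i)\omega(x_j)\kappa(x_i,x_j)>0$. At every equilibrium,*
$$\sum_iD_i\,Jx_i\cdot\nabla V(x_i)=0.\tag{2.2}$$
3. *Let $\Delta(X)=\max_{i,j}|x_i-x_j|$, $\Delta_0=\sqrt{2T(1-T\bar\lambda)}$ and $\eta\le1$. If $\Delta(X)>0$, then $\Delta(F(X))>0$. If $0<\Delta(X)<\Delta_0$, then $\Delta(F(X))>\Delta(X)$.*

*Proof.* (1) Let $x_1$ have the largest norm. Since $|\log(\mathcal Z/\mathcal Z_0)|\le1/4$, we have
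$$P_{1j}\le P_{1j}/P_{11}\le\sqrt e\,e^{-|x_1-x_j|^2/4T}.$$
Using $se^{-s^2/4T}\le\sqrt{2T/e}$ gives $T|\nabla V(x_1)|\le N\sqrt{2T}$.

(2) Take the inner product of (2.1) with $\omega(x_i)Jx_i$ and sum over $i$. The terms $Jx_i\cdot x_j$ cancel by antisymmetry.

(3) The map
$$x\mapsto\frac{\sum_j\omega(x_j)\kappa(x,x_j)x_j}{\sum_j\omega(x_j)\kappa(x,x_j)}$$
takes values in the convex hull of the particles. Its derivative is $1/2T$ times a covariance matrix, so it is $(\Delta^2/2T)$-Lipschitz. Considering a pair at distance $\Delta$, we obtain
$$\Delta(F(X))\ge\Big(1-\frac{\eta\bar\lambda}2\Big)\Delta+\frac\eta{2T}\Big(\Delta-\min\Big\{\Delta,\frac{\Delta^3}{2T}\Big\}\Big).$$
Both claims follow. ∎

## 3. Nearly Gaussian Targets without Stable Equilibria

**Theorem 3.1.** *Let $d\ge2$, $\bar N\ge2$, $T\in(0,1)$, $r\ge2$ and $\varepsilon>0$. There is a $C^2$-open set $\mathcal O$ of admissible perturbations, containing a real-analytic $U_*$ with $\|U_*\|_{C^r}<\varepsilon$, such that the following hold for every $2\le N\le\bar N$.*

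1. *For $U\in\mathcal O$, every equilibrium is unstable, and the flow converges only from a Lebesgue-null set of initial configurations.*
2. *For $U=U_*$ and every $\eta>0$, the iteration converges only from a Lebesgue-null set of initial configurations.*
3. *For $d=2$ and $U\in\mathcal O$, the only equilibrium has all particles at the minimizer of $V$. For $\eta\in(0,1]$, the iteration converges from no initial configuration containing two distinct points.*

The idea is to violate (2.2) by making $V$ increase in an angular direction at every point that a resting particle can occupy. This is impossible for the Gaussian, because those points fill whole circles. We first break the circles by changing $V$ far from the particles, where the change is felt only through $\mathcal Z$.

Write $x=(u,w)\in\mathbb R^2\times\mathbb R^{d-2}$ and $S(x)=(|u|^2,w)$. The *axis* is $\{u=0\}$, and a *circle* is a level set of $S$ off the axis. Let $\theta$ be the polar angle of $u$, so that $\partial_\theta=Jx\cdot\nabla$ for a skew-symmetric $J$.

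Let $B$ be the closed ball of radius $1+\bar N\sqrt{2/T}$ about the origin. Let $\mathcal A(U)$ be the set of all particle positions in all equilibria with $2\le N\le\bar N$. By Proposition 2.2, it is a compact subset of the interior of $B$. If $U_k\to U$ in $C^2$, every limit of points of $\mathcal A(U_k)$ lies in $\mathcal A(U)$.

### 3.1. Equilibria near the axis

Fix $\chi_0\in C_c^\infty$ equal to $1$ on $B$. Set $U_0=\sigma\chi_0|w|^2/2$, with $\sigma>0$ so small that $U_0$ is admissible and $\|U_0\|_{C^r}<\varepsilon$. For $d=2$, this means $U_0=0$.

**Lemma 3.2.** *There are $s_0\in(0,\Delta_0/2)$ and an admissible $C^2$-open neighborhood $\mathcal U$ of $U_0$ with the following property. For $U\in\mathcal U$ and $2\le N\le\bar N$, every equilibrium with $\max_i|u_i|\le s_0$ is unstable.*

*Proof.* Instability is an open condition and equilibria are uniformly bounded. By compactness, it suffices to treat $U=U_0$ and $u_1=\dots=u_N=0$.

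The $u$-component of $v_i$ is $((1-T)u_i-\sum_jP_{ij}u_j)/2T$. Hence $Dv$ is block triangular, and its spectrum contains that of $((1-T)I-P)/2T$. The $w$-equations are
$$\sum_jP_{ij}w_j=(1-T-T\sigma)w_i.$$
If some $w_i\ne0$, then $Dv$ therefore has the eigenvalue $\sigma/2$. Otherwise $P=\mathbf 1\mathbf 1^\top/N$, and $Dv$ has the eigenvalue $(1-T)/2T$. ∎

### 3.2. Breaking the circles

**Proposition 3.3.** *There is $U_1\in C_c^\infty$, arbitrarily close to $U_0$ in $C^r$, such that $\partial_\theta U_1=0$ on $B$ and every circle meets $\mathcal A(U_1)$ in a finite set.*

*Sketch proof.* We use a finite-dimensional family in which the invariant part of $V$ and the weights $\omega$ vary independently. If a particle could slide along a circle, we could choose $N+1$ equilibria independently along that arc. A rank computation for the skew-symmetric matrix of angular forces shows that this is possible only for a null set of parameters. The full proof is in Appendices A.1 and A.2.

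**Lemma 3.4.** *Let $\mathcal A$ be compact and contain no whole circle. There is $H\in C_c^\infty$ such that $\partial_\theta H\ge0$ on a neighborhood of $\mathcal A$, and $\partial_\theta H>0$ on $\mathcal A\cap\{|u|\ge s_0\}$.*

*Proof.* Let $x\in\mathcal A$ be off the axis. The circle through $x$ contains a point outside $\mathcal A$. Hence there are a closed arc $I$ of angles and a compact neighborhood $O$ of $S(x)$ such that $\{S\in O,\ \theta\in I\}$ misses both $\mathcal A$ and the axis.

Choose a smooth periodic $h$ with $h'>0$ outside $I$. Choose a bump $\phi\ge0$ supported in $O$ and positive at $S(x)$. The angular derivative of $\phi(S)h(\theta)$ is nonnegative near $\mathcal A$ and positive at $x$. By compactness, a finite sum of these functions suffices. ∎

### 3.3. Proof of Theorem 3.1

Take $U_1\in\mathcal U$ from Proposition 3.3 with $\|U_1\|_{C^r}<\varepsilon$, and apply Lemma 3.4 to $\mathcal A(U_1)$. Let $U_2=U_1+\delta H$. For small $\delta>0$, we have $U_2\in\mathcal U$ and $\|U_2\|_{C^r}<\varepsilon$. Moreover, $\partial_\theta H$ is nonnegative on $\mathcal A(U_2)$ and positive on $\mathcal A(U_2)\cap\{|u|\ge s_0\}$.

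On $B$, the corresponding potential satisfies $\partial_\theta V=\delta\,\partial_\theta H$. All terms of (2.2) are thus nonnegative, so they all vanish. This shows that $U_2$ belongs to
$$\mathcal O=\big\{U\in\mathcal U:\ \mathcal A(U)\subset\{|u|<s_0\}\big\}.$$
This set is open by compactness. By Lemma 3.2, its elements have only unstable equilibria.

By openness we may assume $U_2\ne0$. Let $U_*\in\mathcal O$ be its convolution with a sufficiently narrow Gaussian. Then $U_*$ is a nonzero analytic Schwartz function, and $\|U_*\|_{C^r}<\varepsilon$. Appendix A.3 deduces the null-set statements in (1) and (2).

Now let $d=2$. Every equilibrium has diameter less than $2s_0<\Delta_0$. By Proposition 2.2(3) its diameter is zero, and then (2.1) places it at the minimizer of $V$. By the same proposition, the diameter of an orbit cannot reach zero or tend to zero from a positive value. This proves (3). ∎

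**Remark 3.5.** The exact normalizing constant is essential. In high dimensions, [16] replaces $\mathcal Z$ by its Laplace approximation, a multiple of $e^{-V/2}$. Set
$$E_{ij}=e^{V(x_i)/2+V(x_j)/2-|x_i-x_j|^2/4T},\qquad E=\sum_{i,j}E_{ij}.$$
The approximate velocity is $-\nabla_{x_i}E/(2\sum_jE_{ij})$. This is the mollified interaction energy of [9], with a weighted gradient structure as in [4]. For $U=U_*$, the energy is coercive and analytic. Bounded trajectories of analytic gradient flows converge by the Łojasiewicz theorem (see [1]). Thus, on the same target, the approximate flow converges from every initialization and the exact flow from almost none.

## 4. Prescribed Dynamics on an Attractor

We next describe what the particles can do instead of converging. For a diffeomorphism $f$ of $Y$, let
$$Y_f=(Y\times\mathbb R)/\big((y,t+1)\sim(f(y),t)\big)$$
be its mapping torus. Set $\Lambda=\log(1+N(1-T)/T)$.

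**Theorem 4.1.** *Let $N\ge2$, $T\in(0,1)$ and $0<\eta\le1/(1+\Lambda)$. Let $f$ be a smooth diffeomorphism of a connected closed manifold $Y$ of dimension $n\ge0$, and let $d>6(N-1)(2n+1)$. For every $r\ge2$ and $\varepsilon>0$, there are $U\in C_c^\infty(\mathbb R^d)$ with $\|U\|_{C^r}<\varepsilon$, an integer $K\ge4$, and embeddings $x_1,\dots,x_N:Y_f\to\mathbb R^d$ with disjoint images, such that $X=(x_1,\dots,x_N)$ satisfies*
$$F(X(y,t))=X(y,t+1/K).\tag{4.1}$$
*In particular, $F^K(X(y,0))=X(f(y),0)$. Every orbit starting in some neighborhood of $X(Y_f)$ approaches an orbit on $X(Y_f)$ exponentially fast.*

Following the strategy of Tao [17], we prescribe the motion and check that the required force defines an exact 1-form. Two further ingredients are needed here. The first changes the force without changing the interaction. Write $x=(x',h)\in\mathbb R^{d-1}\times\mathbb R$.

**Lemma 4.2.** *Let $\hat U\in C_c^\infty(\{|h|<1\})$ be even in $h$ and sufficiently small in $C^r$. There is $U\in C_c^\infty$, equal to $\hat U$ on $\{|h|\le1\}$, such that $\mathcal Z=\mathcal Z_0$ and $\nabla\mathcal Z=\nabla\mathcal Z_0$ on $\{h=0\}$. The map $\hat U\mapsto U$ is continuous in $C^r$ and sends $0$ to $0$.*

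*Proof.* Let $\gamma(h)=e^{-h^2/4-h^2/4T}$. Choose an even bump $\chi$ supported in $1<|h|<2$ with $\int\chi\gamma=1$, and define
$$e^{-U(x',h)/2}=e^{-\hat U(x',h)/2}-\chi(h)\int\big(e^{-\hat U(x',s)/2}-1\big)\gamma(s)\,ds.$$
Then $\int e^{-U(x',h)/2}\gamma(h)\,dh=\int\gamma$ for every $x'$, so $\mathcal Z=\mathcal Z_0$ on $\{h=0\}$. Both normal derivatives vanish there by evenness. ∎

The second ingredient supplies attraction. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathsf E=\mathbf 1^\perp$, and set $\mathsf y_j=\sqrt{2T\Lambda}\,\Pi e_j$. Regard $\mathsf E$ as a subspace of $\mathbb R^d$ through any linear isometry.

**Proposition 4.3.** *For $U=0$, the regular simplex $(\mathsf y_j)$ is an equilibrium. Let $\mathcal S=\{(J\mathsf y_j)_j:J^\top=-J\}$. At this equilibrium, $DF$ is the identity on $\mathcal S$ and preserves $\mathcal S^\perp$. For $0<\eta\le1/(1+\Lambda)$, its spectral radius on $\mathcal S^\perp$ is less than one.*

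*Proof.* This is a direct computation, given in Appendix B.1. ∎

*Sketch proof of Theorem 4.1.* We encode a point of $Y_f$ in the orientation of the simplex. A small oscillation of its center makes the Gaussian velocity field do positive work on every particle. At the right speed, this work balances the cost of the prescribed motion, and the remaining force is a gradient. Lemma 4.2 realizes that force, together with a weak confinement. The full proof is in Appendices B.2 and B.3.

Taking $Y$ to be a point gives an attracting circle of periodic orbits. Taking a hyperbolic automorphism of the 2-torus gives an attractor with positive topological entropy. As $\varepsilon\to0$, our embeddings converge to a fixed embedding, so the motion slows down but its amplitude does not shrink.

### 4.1. Consequence for energy methods

Let $\mathcal T$ be the PBRWP step on compactly supported probability measures:
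$$\mathcal T\rho=\Big(x\mapsto x-\frac\eta2\nabla V(x)+\frac\eta{2T}\frac{\int(x-y)\kappa(x,y)\omega(y)\,d\rho(y)}{\int\kappa(x,y)\omega(y)\,d\rho(y)}\Big)_{\#}\rho.$$

**Corollary 4.4.** *Take $N=2$, $d\ge7$ and $Y$ a point in Theorem 4.1. For the resulting target and step-size, there are no $\mathcal W_2$-continuous real functionals $\mathcal H$ and $\mathcal D\ge0$, with $\mathcal D$ vanishing only at fixed points of $\mathcal T$, such that*
$$\mathcal H(\mathcal T\rho)\le\mathcal H(\rho)-\mathcal D(\rho)$$
*for all smooth compactly supported densities $\rho$.*

*Proof.* The map $\mathcal T$ is continuous on measures supported in a fixed ball. By mollification, the inequality would hold for the empirical measures along a periodic orbit of (4.1). Summing over one period forces $\mathcal D=0$ at each of them. None of them is fixed, because $x_1$ and $x_2$ are embeddings with disjoint images. ∎

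## 5. Conclusion

In dimension at least two, and for $T\in(0,1)$, every perfectly preconditioned Gaussian is a limit of analytic, strongly log-concave targets on which exact PBRWP with a given number $N\ge2$ of particles almost never converges. An error analysis covering such targets must therefore control moving configurations or time averages.

The examples have limits. The perturbation depends on $T$ and on the bound for the number of particles. We give no lower bound on the speed of the motion, and non-convergence does not by itself make the samples inaccurate. We do not decide whether the particles converge for an exactly Gaussian target, or whether solutions with positive densities converge.

## References

1. P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005).
2. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998; and L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
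3. M. Fruchart, R. Hanai, P. B. Littlewood, V. Vitelli, *Non-reciprocal phase transitions*, Nature 592 (2021).
4. B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet, *A mathematical perspective on transformers*, Bull. Amer. Math. Soc. 62 (2025).
5. F. Han, S. Osher, W. Li, *Convergence of noise-free sampling algorithms with regularized Wasserstein proximals*, arXiv:2409.01567.
6. M. Hirsch, C. Pugh, M. Shub, *Invariant Manifolds*, Springer, 1977.
7. I. Klebanov, *Deterministic Fokker–Planck transport*, arXiv:2410.18993.
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. 176 (2019).
9. L. Li, Q. Liu, A. Korba, M. Yurochkin, J. Solomon, *Sampling with mollified interaction energy descent*, arXiv:2210.13400.
10. W. Li, S. Liu, S. Osher, *A kernel formula for regularized Wasserstein proximal operators*, Res. Math. Sci. 10 (2023).
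11. M. Lin, W. Chang, *From rest to rotation: antisymmetric attention creates rotating steady states in mean-field transformer dynamics*, arXiv:2612.10548.
12. J. D. Mireles James, *From low-dimensional chaos to high-dimensional dynamics in self-attention systems*, arXiv:2611.29951.
13. J.-C. Mourrat, L. Pillaud-Vivien, *Oscillating solutions to the mean-field Langevin descent-ascent flow*, arXiv:2604.11134.
14. M. Golubitsky, V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
15. H. Y. Tan, S. Osher, W. Li, *Noise-free sampling algorithms via regularized Wasserstein proximals*, Res. Math. Sci. 11 (2024).
16. H. Y. Tan, S. Osher, W. Li, *Preconditioned regularized Wasserstein proximal sampling*, arXiv:2509.01685.
17. T. Tao, *On the universality of potential well dynamics*, arXiv:1707.02389.

## Appendix A. Proofs for Non-Convergence

We call a set *definable* if it is globally subanalytic, and use the following facts [2].

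- Semialgebraic sets are definable. So are the graphs, over a compact semialgebraic set, of functions analytic near that set. Definability is preserved by Boolean operations, products and projections.
- A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable real function of one variable is piecewise constant or strictly monotone. Definable surjections have definable sections.
- Dimension does not increase under definable maps, and the dimension of a finite union is the maximum. A definable subset of $\mathbb R^D$ of dimension less than $D$ is null.
- If every fiber of a definable map $\mathcal X\to\mathcal Y$ has dimension at most $k$, then $\dim\mathcal X\le\dim\mathcal Y+k$. For any definable map on $\mathcal X$, the points with fibers of dimension at least $k$ form a definable set of dimension at most $\dim\mathcal X-k$.

### A.1. The angular equations

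**Lemma A.1.** *Let $z_l\in\mathbb R^2$ be finitely many distinct points, and let $a_l$ be affine functions, not all zero. Then $\sum_la_l(u)e^{z_l\cdot u}$ has finitely many zeros on $\{|u|=s\}$ for each $s>0$.*

*Proof.* Discard the zero coefficients. Identify $\mathbb R^2$ with $\mathbb C$ and put $u=s\zeta$ with $|\zeta|=1$. Then $z_l\cdot u=\frac s2(\bar z_l\zeta+z_l/\zeta)$, and each $a_l$ becomes a nonzero Laurent polynomial. The sum extends holomorphically to $\zeta\ne0$, so it suffices to show that it is not identically zero.

This is clear for one term. Otherwise, take $z_l$ of largest modulus and let $\zeta=tz_l$ with $t\to\infty$. Since $\operatorname{Re}(\bar z_jz_l)<|z_l|^2$ for $j\ne l$, the $l$-th term dominates. ∎

**Lemma A.2.** *Fix $n\ge1$ circles, and let $x_i=(u_i,w_i)$ be the point at angle $\theta_i$ on the $i$-th circle. Fix a number $c\ne|u_1|^2$ and a finite, possibly empty, set of further "pinned" points $x_f$ with masses $m_f>0$. Consider the angles $\theta_1,\dots,\theta_n$ and masses $m_1,\dots,m_n>0$ for which no $u_i$ with $i\le n$ equals a pinned $u_f$, and*
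$$\sum_jm_j\kappa(x_i,x_j)\,u_i\wedge u_j=0\quad(i\le n),\qquad\sum_jm_j\kappa(x_1,x_j)(c-u_1\cdot u_j)=0.\tag{A.1}$$
*The sums include the pinned points, and $\wedge$ is the planar determinant. This set has dimension at most $n$.*

*Proof.* For $x=(u,w)$ and $\tilde x=(\tilde u,\tilde w)$, define
$$A(x,\tilde x)=\kappa(x,\tilde x)\,u\wedge\tilde u,\qquad g(x)=\sum_fm_fA(x,x_f),\qquad\ell(x)=\kappa(x_1,x)(c-u_1\cdot u).$$
We use the same letters for the matrix and vectors of their values at $x_1,\dots,x_n$. For fixed angles, (A.1) says that $Am=-g$ and prescribes $\ell\cdot m$.

Let $I$ index a basis of the rows of $A$, chosen with $1\in I$ if the first row is nonzero. Since $A$ is skew-symmetric, $A_{II}$ is invertible. The vectors $e_j-A_{II}^{-1}A_{Ij}$, $j\notin I$, form a basis of $\ker A$. Hence the vector of values of a function $\varphi$ is orthogonal to $\ker A$ exactly when $\varphi^I(x_j)=0$ for all $j\notin I$, where
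$$\varphi^I(x)=\varphi(x)-\sum_{i,l\in I}\varphi(x_i)(A_{II}^{-1})_{il}A(x_l,x).$$
For fixed angles, the masses range over a set of dimension at most $n-|I|$. We split the solution set according to $I$ and the following cases.

*Case 1: some pinned $u_f$ is nonzero.* Solvability gives $g\perp\ker A$. On each circle, $g^I$ has the form in Lemma A.1. Its coefficient of $e^{u_f\cdot u/2T}$ is a positive multiple of $u\wedge u_f$, because no $u_l$ with $l\in I$ equals $u_f$. Thus $\theta_I$ leaves finitely many choices for the other angles. The dimension is at most $|I|+(n-|I|)=n$.

*Case 2: all pinned $u_f$ vanish, and $\ell\perp\ker A$.* Since $\ell(x_1)\ne0$, we have $e_1\notin\ker A$, so $1\in I$. The function $\ell^I$ is therefore determined by $\theta_I$. On each circle, its coefficient of $e^{u_1\cdot u/2T}$ is
$$\lambda(c-u_1\cdot u)+\lambda'\,u_1\wedge u,\qquad\lambda>0,$$
which is a nonzero affine function. The count of Case 1 applies.

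*Case 3: all pinned $u_f$ vanish, and $\ell\not\perp\ker A$.* Now the masses range over a set of dimension at most $n-|I|-1$. It suffices to bound the dimension of the angles by $|I|+1$.

If every $u_j$ belongs to $\{u_l:l\in I\}$, then $\theta_I$ leaves finitely many choices. Otherwise, choose $j_0$ with $u_{j_0}$ outside this set, and let $\varphi=A(x_{j_0},\cdot)$. Its values form a row of $A$, so they are orthogonal to $\ker A$. The coefficient of $e^{u_{j_0}\cdot u/2T}$ in $\varphi^I$ is a positive multiple of $u_{j_0}\wedge u$. By Lemma A.1, the angles $\theta_I,\theta_{j_0}$ leave finitely many choices for the rest. ∎

### A.2. Proof of Proposition 3.3

The argument uses several equilibria at once, in the spirit of multijet transversality [14].

**The family.** Let $\chi_1\ge0$ be a nonzero bump supported outside $B$. Let $p$ and $q$ be polynomials on $\mathbb R^{d-1}$ and $\mathbb R^d$, of degree at most $2\bar N(\bar N+1)$. This degree suffices to prescribe values and gradients independently at any $\bar N(\bar N+1)$ distinct points. Define $V=V_{p,q}$ by
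$$e^{-V/2}=\exp\Big(-\tfrac14|x|^2-\tfrac12U_0-\tfrac12\chi_0\,p\circ S\Big)+e^{|x|^2/4T}q(-2T\nabla)\chi_1.$$
Restrict $(p,q)$ to a small closed ball, of dimension $D=D_p+D_q$. The corresponding perturbations are admissible and compactly supported, and they tend to $U_0$ in $C^r$ as $(p,q)\to0$. On $B$,
$$V=\tfrac12|x|^2+\tfrac\sigma2|w|^2+p\circ S,\tag{A.2}$$
so $\partial_\theta V=0$ there. Integration by parts gives
$$\frac1{\omega(y)}=L_p(y)+q(y)\int e^{z\cdot y/2T}\chi_1(z)\,dz,\tag{A.3}$$
where $L_p(y)$ is analytic in $(p,y)$. Hence the set of triples $(p,q,X)$ with $X$ an equilibrium is definable.

In an equilibrium, merge coincident particles, and give each resulting point the mass $m_j=(\text{multiplicity})\cdot\omega(x_j)$. If $u_1\ne0$, then (2.1) implies (A.1), with
$$c=|u_1|^2-T\,u_1\cdot\nabla_uV(x_1).$$
This number depends only on $p$ and $S(x_1)$, and it differs from $|u_1|^2$ because $p$ is small.

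Also, by (2.1), the positions and masses determine every $\nabla V(x_j)$. By (A.2), they determine $\nabla p(S(x_j))$ if $u_j\ne0$, and $\nabla_wp(S(x_j))$ if $u_j=0$.

**Bad parameters have large fibers.** Fix $N$. Call $(p,q)$ *bad* if some circle contains infinitely many positions of $N$-particle equilibria. For such a parameter, relabeling and taking a definable section give a definable family of equilibria $X(t)$ on an interval, with $x_1(t)$ moving injectively on that circle.

After shrinking the interval, the coincidences among particles do not depend on $t$, and each merged point is of one of two types:

- *free*: $u_j(t)\ne0$ and its direction is injective in $t$;
- *pinned*: $u_f(t)$ stays on a fixed closed ray from the origin.

The point $x_1$ is free. Shrinking again, no free point meets any of the rays.

Let $\mathcal X$ be the definable set of tuples $(p,q,X^0,\dots,X^N)$ of equilibria with the following properties:

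- They share a coincidence pattern and a division of the labels into free and pinned, with label $1$ free.
- They share the value $S(x_1)$.
- Each pinned label has a closed ray that contains its $u$-coordinate in every copy.
- The free points of all copies are pairwise distinct, and their $u$-coordinates avoid the origin and these rays.

For a bad parameter, $(X(t_0),\dots,X(t_N))$ has these properties unless free points from different copies coincide. By injectivity, that happens only on a set of $(t_0,\dots,t_N)$ of dimension at most $N$. So the fiber of $\mathcal X$ over a bad parameter has dimension at least $N+1$.

**The dimension of $\mathcal X$.** We claim that $\dim\mathcal X\le D+N$. Split $\mathcal X$ into finitely many pieces by fixing the labels, which points coincide, which values of $S$ coincide, and which points lie on the axis. On one piece, suppose that there are $n$ free points per copy. Across all copies, suppose that there are $k_1$ distinct values of $S$ off the axis, $k_0$ distinct values on the axis, and $k_2$ distinct pinned points. Put $k=(d-1)k_1+(d-2)k_0$.

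Choose the data in the following order. Each bound holds with all earlier data fixed.

| Data | Dimension at most |
|---|---|
| The rays and the common number $c$ | $N$ |
| The distinct values of $S$, which also fix the pinned points | $k$ |
| The values of $\omega$ at the distinct pinned points | $k_2$ |
| The angles and masses of the free points | $(N+1)n$ |
| The polynomial $p$ | $D_p-k$ |
| The polynomial $q$ | $D_q-k_2-(N+1)n$ |

The fourth row is Lemma A.2, applied to each copy. For the fifth, the positions and masses prescribe $k$ independent first derivatives of $p$. For the sixth, once $p$ is fixed, (A.3) prescribes $q$ at $k_2+(N+1)n$ distinct points. The bounds sum to $D+N$, which proves the claim.

The bad parameters therefore lie in a set of dimension at most $D+N-(N+1)=D-1$. Taking the union over $N\le\bar N$, almost every small $(p,q)$ gives the required $U_1$. ∎

### A.3. Convergent orbits form a null set

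We use the standard argument for avoidance of unstable points; compare [6, 8]. Let $\Phi$ be either $F$ or the time-one map of the flow. At an unstable equilibrium $X_*$, split the space into invariant subspaces $E^u\oplus E^{cs}$ of $D\Phi(X_*)$, corresponding to eigenvalues of modulus greater than one and at most one. Here $E^u\ne0$.

Choose norms and $1<\mu_0<\mu_1$ such that $D\Phi(X_*)$ expands $E^u$ by at least $\mu_1$ and has norm at most $\mu_0$ on $E^{cs}$. Use the maximum of the two norms. On a small ball about $X_*$, the nonlinear part of $\Phi$ has Lipschitz constant at most $(\mu_1-\mu_0)/2$.

Suppose that the difference $\xi$ of two points in the ball satisfies $|\xi^u|\ge|\xi^{cs}|$. Then the difference of their images does too, and $|\xi^u|$ grows by a factor of at least $(\mu_0+\mu_1)/2>1$. The points whose orbits remain in the ball therefore lie on a Lipschitz graph over a subset of $E^{cs}$, which is null.

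Finitely many such balls cover the equilibria, and every convergent orbit eventually enters one of these graphs. It remains to show that preimages of null sets are null. For the flow, $v$ is $C^1$ with linear growth, so $\Phi$ is a $C^1$ diffeomorphism.

For $U=U_*$, the map $F$ is analytic, so it suffices to show that $\det DF\not\equiv0$. At $(x,\dots,x)$, the eigenvalues of $DF$ are
$$1-\frac{\eta\lambda}2\qquad\text{and}\qquad1-\frac{\eta\lambda}2+\frac\eta{2T}>1,\qquad\lambda\in\operatorname{spec}\nabla^2V(x).$$
If the determinant vanished identically, letting $|x|\to\infty$ would give $\eta=2$, and then $\det\nabla^2U_*\equiv0$. But $U_*$ is nonzero and vanishes at infinity. Extremizing $U_*(x)-z\cdot x$ over a large ball shows that the image of $\nabla U_*$ contains every small $z$. This contradicts Sard's theorem. ∎

## Appendix B. Proofs for Prescribed Dynamics

Throughout, $a=1-T$ and $b=1/(1+T)$. For $U=0$,
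$$P_{ij}\propto\exp\big(x_i\cdot x_j/2T-b|x_j|^2/4T\big).$$

### B.1. Stability of the simplex

Since $|\mathsf y_i-\mathsf y_j|^2=4T\Lambda$ for $i\ne j$, the interaction matrix at the simplex is $P^0=aI+(T/N)\mathbf 1\mathbf 1^\top$. Hence $\sum_jP^0_{ij}\mathsf y_j=a\mathsf y_i$, and $v^0=0$.

Write a perturbation as $\xi_i=\mu+Le_i$, where $\mu\in\mathbb R^d$ and $L:\mathbb R^N\to\mathbb R^d$ satisfies $L\mathbf 1=0$. Let $\mu_j$ and $L_{ij}$ denote the coordinates of their components in $\mathsf E$. Differentiate the softmax, subtracting from each row of exponents its diagonal entry. The linearization $\dot\xi=Dv^0\xi$ becomes
$$2\dot\xi_i=-\mu-\frac\Lambda N\sum_j\Pi(e_j-ae_i)\Big[(1-b)(\mu_j-\mu_i)+L_{ij}+L_{ji}-bL_{jj}-(2-b)L_{ii}\Big].$$
This vanishes when $\mu=0$ and $(L_{ij})$ is skew-symmetric, which describes $\mathcal S$. The space $\mathcal S^\perp$ consists of arbitrary $\mu$ and symmetric $L$ with range in $\mathsf E$. The component of $\mu$ normal to $\mathsf E$ has multiplier $1-\eta/2$ under $DF$.

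For $\mu\in\mathsf E$ and symmetric $L$, put $\lambda=\Pi(L_{jj})_j$, $s=\operatorname{Tr}L$ and $\nu=(1-b)\mu+(2-b)\lambda$. Summing over $j$ gives
$$2\dot\mu=-\mu-\frac\Lambda N\big[(1-b)\mu-b\lambda+a\nu\big],\qquad2\dot L=-\frac{2\Lambda}NL-a\Lambda\,\Pi\operatorname{diag}(\nu)\Pi-\frac{2a\Lambda s}N\Pi.$$
Thus $\mathcal S^\perp$ is invariant. The diagonal of $\Pi\operatorname{diag}(\nu)\Pi$ is $(1-2/N)\nu$. Using $a(2-b)-b=(1-b)(1-2T)$, we obtain
$$\dot s=-\frac\Lambda N\big(1+a(N-1)\big)s,\qquad\begin{pmatrix}\dot\mu\\\dot\lambda\end{pmatrix}=-\frac12\mathsf H\begin{pmatrix}\mu\\\lambda\end{pmatrix},$$
$$\mathsf H=\frac\Lambda N\begin{pmatrix}N/\Lambda+(1-b)(1+a)&(1-b)(1-2T)\\a(N-2)(1-b)&2+a(N-2)(2-b)\end{pmatrix}.$$

The matrix $\mathsf H$ is strictly diagonally dominant by rows, with diagonal entries in $(0,2(1+\Lambda)]$. For $\eta\le1/(1+\Lambda)$, the absolute row sums of $I-\eta\mathsf H/2$ are therefore less than one. The multiplier of $s$ lies in $[0,1)$. On the remaining invariant subspace $\{\mu=\lambda=0,\ s=0\}$, the multiplier is $1-\eta\Lambda/N\in[0,1)$. This proves Proposition 4.3. ∎

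### B.2. The invariant manifold

**Encoding the diffeomorphism.** By Whitney's embedding theorem, there is an embedding $\psi_0$ of $Y$ in the unit sphere of $\mathbb R^{2n+1}$ with positive first coordinate. Choose a smooth even function $\phi\ge0$, supported in $[-1,1]$ and strictly decreasing on $[0,1]$, with $\sum_k\phi(s-k)^2=1$. Define
$$\psi(y,t)=\sum_{k\in\mathbb Z}\phi(3t-k)\,e_{k\bmod3}\otimes\psi_0\big(f^{\lfloor k/3\rfloor}(y)\big)\in\mathbb R^3\otimes\mathbb R^{2n+1}.$$
Then $\psi(y,t+1)=\psi(f(y),t)$, so $\psi$ is defined on $Y_f$. It is injective there: the three block norms determine $t$ modulo one, and a nonzero block then determines the point. By positivity, its image contains no antipodal pair.

For $|t-t'|<1/3$, the indices active at $t$ or $t'$ are distinct modulo three. Since $|\psi_0|=1$,
$$\psi(y,t')\cdot d_y\psi(y,t)=0,\qquad\psi(y,t')\cdot\psi(y,t)=\Gamma(t',t):=\sum_k\phi(3t'-k)\phi(3t-k).\tag{B.1}$$
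In particular, $|\psi|=1$.

**The embeddings.** View $\mathsf E_{\mathbb C}=\mathsf E\oplus\mathrm i\mathsf E$ as a real inner product space. By the dimension assumption, $\{h=0\}$ contains a copy of $\mathsf E_{\mathbb C}\otimes\mathbb R^{3(2n+1)}$. Set
$$\alpha(t)=\sum_{l=1}^N\cos\big(2\pi(t-l/N)\big)\mathsf y_l,\qquad z_j(t)=e^{2\pi\mathrm it}\big(\mathsf y_j+\delta(1+\mathrm i)\alpha(t)\big),$$
$$x_j(y,t)=z_j(t)\otimes\psi(y,t).$$

At $\delta=0$, we have $x_j=\mathsf y_j\otimes\iota$ with $\iota=e^{2\pi\mathrm it}\psi$. The map $\iota$ is an immersion, since $(\mathrm i\iota)\cdot d\iota=2\pi\,dt$ and $d_y\psi$ is injective. The value of $x_j$ determines $\psi$ up to sign, hence the point of $Y_f$, and hence $j$. So the $x_j$ are embeddings with disjoint images, and this persists for small $\delta$.

**Work of the Gaussian field.** The field $v^0$ commutes with linear isometric embeddings. Thus $v_j^0(X)=v_j^0(z)\otimes\psi$, and
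$$v_j^0(z)=-\tfrac12z_j+e^{2\pi\mathrm it}R_j(\delta\alpha),\qquad R_j(m)=\frac1{2T}\bigg(\mathsf y_j-\frac{\sum_lP^0_{jl}e^{b\,m\cdot\mathsf y_l/2}\mathsf y_l}{\sum_lP^0_{jl}e^{b\,m\cdot\mathsf y_l/2}}\bigg).$$
The field $R_j$ is a gradient on $\mathsf E$. It has the expansion
$$R_j(m)=\tfrac12\mathsf y_j-\frac b{4T}C_jm+O(|m|^2),$$
where $C_j$ is the covariance of the vertices under $P^0_{j\cdot}$, which is positive definite on $\mathsf E$.

The real part of $e^{-2\pi\mathrm it}z_j'$ is $\delta\alpha'-2\pi\delta\alpha$. Exact derivatives integrate to zero, and $\int_0^1\alpha=0$. Therefore
$$W(\delta):=\int_0^1v_j^0(z)\cdot z_j'\,dt=-2\pi\delta\int_0^1R_j(\delta\alpha)\cdot\alpha\,dt=\frac{\pi b\,\delta^2}{2T}\int_0^1\alpha\cdot C_j\alpha\,dt+O(\delta^3).\tag{B.2}$$
The leading coefficient is positive, since $\alpha\not\equiv0$.

Let $O$ be the orthogonal map with $O\mathsf y_l=\mathsf y_{l+1}$, indices taken modulo $N$. Then
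$$z_{j+1}(t+1/N)=e^{2\pi\mathrm i/N}Oz_j(t),\tag{B.3}$$
so $W$ does not depend on $j$.

**Exactness of the remaining force.** To advance $t$ by a small $\tau$ in one step, we need $\nabla U(x_j)$ to equal
$$G_j(y,t)=2v_j^0(X(y,t))-\frac2\eta\big(x_j(y,t+\tau)-x_j(y,t)\big).$$
By (B.1), $G_j\cdot dx_j=g_j(t)\,dt$ for a 1-periodic function $g_j$ that does not depend on $y$. Its integral is $2W(\delta)-2\mathcal E_j(\delta,\tau)/\eta$, where
$$\mathcal E_j=\int_0^1\Big[z_j(t+\tau)\cdot z_j'(t)\,\Gamma(t+\tau,t)+z_j(t+\tau)\cdot z_j(t)\,\partial_2\Gamma(t+\tau,t)\Big]dt.$$

The factors involving $z_j$ are trigonometric polynomials of degree at most two in $2\pi t$. The factors involving $\Gamma$ have period $1/3$. Each product therefore integrates to the product of the means. By (B.3), $\mathcal E_j=\mathcal E$ does not depend on $j$.

Moreover, $\mathcal E(\delta,0)=0$ and $\partial_\tau\mathcal E(\delta,0)=\int_0^1|\partial_tx_j|^2dt>0$. By (B.2) and the implicit function theorem, the equation $\mathcal E=\eta W$ has a smooth solution $\tau(\delta)=C\delta^2+O(\delta^3)$ with $C>0$.

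For every large integer $K$, we may thus choose $\delta=\delta_K\to0$ with $\tau=1/K$. Then $\varphi_j=\int_0^tg_j$ is a function on $Y_f$ with $d\varphi_j=G_j\cdot dx_j$. Both $\varphi_j$ and $G_j$ tend to zero in $C^\infty$ as $K\to\infty$.

**The potential.** Identify $Y_f$ with $x_j(Y_f)$, and let $\mathsf p_j$ be the nearest-point projection onto this manifold. It depends smoothly on $\delta$ in a fixed thin tube around the image at $\delta=0$. Choose cutoffs $\chi_j$ with disjoint supports in these tubes and in $\{|h|<1\}$, even in $h$, and equal to one near those images. For small $\sigma>0$, set
$$\hat U(x)=\sum_j\chi_j(x)\Big[\varphi_j(\mathsf p_jx)+G_j(\mathsf p_jx)\cdot(x-\mathsf p_jx)+\frac\sigma2|x-\mathsf p_jx|^2\Big].$$
On $x_j(Y_f)$, the first term supplies the tangential part of $G_j$ and the second supplies its normal part. Hence $\nabla\hat U=G_j$ there.

Let $U$ be given by Lemma 4.2. Then $v_j=v_j^0-G_j/2$ on $X(Y_f)$, which is (4.1). As $K\to\infty$, $U$ converges in $C^r$ to a function $U^\infty$, obtained by setting $\delta=\tau=0$. This limit tends to zero in $C^r$ as $\sigma\to0$. Choosing first $\sigma$ small and then $K$ large gives $\|U\|_{C^r}<\varepsilon$.

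### B.3. Attraction

We verify normal attraction directly; see [6] for the general theory. First consider $U^\infty$. The manifold $\mathcal M^\infty=X(Y_f)$ at $\delta=0$ consists of fixed points, each a regular simplex. By Lemma 4.2, at such a point
$$DF=A_0-sQ,\qquad s=\eta\sigma/2.$$
Here $A_0$ is the Gaussian derivative from Proposition 4.3, and $Q$ projects the $j$-th component onto the normal space of $x_j(Y_f)$.

We claim that $\mathcal S\cap\ker Q=T\mathcal M^\infty$. The inclusion $\supset$ is clear. An element of $\ker Q$ has the form $(\mathsf y_j\otimes d\iota(\zeta_j))_j$. If it lies in $\mathcal S$, its components sum to zero. The only linear relation among the $\mathsf y_j$ is $\sum_j\mathsf y_j=0$, so all the $\zeta_j$ are equal. This proves the claim.

The normal space of $\mathcal M^\infty$ is therefore invariant under $A_0$ and $Q$. By compactness, the quadratic form of $Q$ is bounded below by some $c_0>0$ on its intersection with $\mathcal S$.

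Keep the Euclidean norm on $\mathcal S$, choose a Hilbert norm on $\mathcal S^\perp$ in which $\|A_0\|\le\vartheta<1$, and take the orthogonal sum. All the simplices are isometric, so the constants are uniform. For a normal vector $\xi=\xi'+\xi''\in\mathcal S\oplus\mathcal S^\perp$,
$$\|DF\,\xi\|^2\le(1-2c_0s)\|\xi'\|^2+\vartheta^2\|\xi''\|^2+Cs\|\xi\|\|\xi''\|+Cs^2\|\xi\|^2.$$
By Young's inequality, this is at most $(1-c_0s)\|\xi\|^2$ for small $\sigma$. Fix such a $\sigma$. There is then $k_0$ with $|DF^{k_0}\xi|\le|\xi|/4$ for every normal vector $\xi$.

For large $K$, continuity gives the same bound, with $1/3$ in place of $1/4$, along the invariant manifold $\mathcal M=X(Y_f)$ of Appendix B.2. By Taylor's theorem, $F^{k_0}$ at least halves the distance to $\mathcal M$ in a neighborhood of $\mathcal M$.

Finally, let $\Phi$ be the restriction of $F^{k_0}$ to $\mathcal M$. It is the shift by $k_0/K$, so $\Phi^{-1}$ is $\frac32$-Lipschitz for large $K$. For a nearby orbit, let $Z_l\in\mathcal M$ be the point nearest to its $lk_0$-th iterate. Then $|Z_{l+1}-\Phi(Z_l)|\le C2^{-l}$. Hence $\Phi^{-l}(Z_l)$ converges to some $Z\in\mathcal M$, and
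$$|\Phi^l(Z)-Z_l|\le C\sum_{j\ge l}(3/2)^{j+1-l}\,2^{-j}=O(2^{-l}).$$
The orbit thus approaches that of $Z$ exponentially fast, which completes the proof of Theorem 4.1. ∎
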